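# Long-Time Isotropy of Finite Random Spin Systems with a Gaussian Term at Large Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a time-independent local Hamiltonian with generic interactions drives observables into isotropic position, up to conservation of energy. The system is any fixed, finite, connected arrangement of independent local terms with Haar eigenvectors. One term is Gaussian and may be arbitrarily weak. The local dimension tends to infinity first, and the time afterwards. In this limit, observables at distant times become free with amalgamation over the energy. This gives the long-time values of out-of-time-order correlators of every order, at every nonzero temperature, with no time average. The density of states of $O(t)+O'$ becomes the one produced by independent Haar rotations of thin energy shells. For Haar-rotated local observables independent of the Hamiltonian, it is exactly the isotropic (free) convolution.

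## I. An exact match (all moments, at long times).

Movassagh and Edelman [1] approximate the density of states (DOS) of a generic spin chain by a mixture of two extremes. The *classical* sum, with weight $p$, treats the summands as commuting. The *isotropic* sum, with weight $1-p$, rotates one of them by a Haar matrix. Their explanation is that terms sharing a site generate entanglement, which pushes eigenvectors toward general position. For the static sum the effect is partial, and $p\to1$ as the chain grows. We show that at large local dimension the effect becomes complete if the Hamiltonian is given time to act.

Here is an example. Take a chain of $N$ qudits of dimension $d$, with Wishart or Bernoulli bonds, and add a small fixed multiple of a Gaussian matrix to one bond. Let $O$ act on the first site and $O'$ on the last, each with Haar eigenvectors and eigenvalues $\pm1$ in equal proportion. Write $O(t)=e^{itH}Oe^{-itH}$ and let $d\to\infty$.

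- At $t=0$, the DOS of $O(t)+O'$ has atoms at $-2,0,2$. This is the classical sum, $p=1$.
- As $t\to\infty$, it converges to the arcsine law on $[-2,2]$. This is the isotropic sum, $p=0$, in every moment.
- If $O$ and $O'$ are instead terms of $H$, they remember the energy. The limit is then the isotropic sum taken within each energy shell.

*Parameter counts.—* The unitary $e^{itH}$ depends on $O(Nd^4)$ random parameters, against $d^{2N}$ for a Haar unitary, and no new randomness enters as time passes. The result nevertheless holds for every fixed $N$.

## II. Physical background and the model.

Invariance under rotations within thin energy shells is the assumption behind eigenstate thermalization [2] and its extension to higher correlations [3]. It predicts that chaotic evolution makes observables free at long times [4], which has been tested numerically [5].

Long-time freeness is a theorem when $H$ is a Wigner matrix [6], which has no locality. With locality, results are available for circuits and matrix product unitaries, which do not conserve energy (see [7] and its references). For the model of [1], two-point functions are known exactly when all terms overlap one another, and a four-point function is known for two terms [8, 9]. Longer chains have been studied numerically [9]. We know of no earlier proof of long-time freeness for a local Hamiltonian chain of arbitrary finite length.

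Fix $N$ sites and a finite set $V$. For each $v\in V$, let $h_v=U_v\Lambda_vU_v^{-1}$ act on a nonempty set of sites $S_v$, and as the identity elsewhere. All the $U_v$ and $\Lambda_v$ are independent. The $U_v$ are Haar distributed, either all unitary or all orthogonal. The $\Lambda_v$ are real, diagonal, and bounded by a constant with probability tending to one. As $d\to\infty$, the DOS of $\Lambda_v$ converges in probability to a law $\mu_v$ that is not a point mass. The Hamiltonian is

$$H=\sum_{v\in V_0}h_v,\qquad V_0\subset V. \tag{1}$$

We call $h_v$ a *term* if $v\in V_0$ and a *probe* otherwise. Two of them *overlap* if they share a site. An *observable* is a polynomial in the $h_v$. Throughout we assume:

- **(A)** The overlap graph of the terms is connected, and every probe overlaps a term.
- **(B)** For one $v_0\in V_0$, the law $\mu_{v_0}$ is a centered semicircle, of any positive variance.

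Supports may coincide, so (B) can be met by weakly perturbing a single bond.

*The limit $d\to\infty$.—* Morampudi and Laumann [10] and Charlesworth and Collins [11, Theorems 4 and 9] identified the limit. The $h_v$ converge in joint moments to the generators, also written $h_v$, of the graph product $(\mathcal M,\tau)$ of the algebras $L^\infty(\mu_v)$. Generators with disjoint supports commute, and overlapping ones are free. By concentration of Haar measure and polynomial approximation,

$$d^{-N}\operatorname{Tr}\big[f(H)O_1(t_1)\cdots O_k(t_k)\big]\longrightarrow \tau\big(f(H)O_1(t_1)\cdots O_k(t_k)\big) \tag{2}$$

in probability, for fixed times and continuous $f$. From now on we work in $\mathcal M$, with $\|X\|_2^2=\tau(X^*X)$.

For $S\subset V$, let $\mathcal M_S$ be the von Neumann algebra generated by $\{h_v:v\in S\}$, and let $E_S$ be the trace-preserving conditional expectation onto it. Let $L(v)$ be the set of indices whose supports miss $S_v$. We use two facts about graph products [12]. First,

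$$E_SE_{S'}=E_{S\cap S'},\qquad E_\emptyset=\tau . \tag{3}$$

Second, the algebra generated by $h_v$ and $\mathcal M_{L(v)}$ is their tensor product, and it is free from $\mathcal M_{V\setminus v}$ with amalgamation over $\mathcal M_{L(v)}$. This means that an alternating product of elements of the two algebras, each killed by $E_{L(v)}$, is killed by $E_{L(v)}$.

## III. Isotropy on energy shells.

Let $\nu$ be the DOS of $H$, and let $\mathcal A$ be the algebra of bounded functions of $H$. The conditional expectation $E_{\mathcal A}(O)$ is the microcanonical average of $O$ as a function of the energy.

**(The Isotropy Theorem)** *Assume (A) and (B). If $a_1,\dots,a_k\in\mathcal M$ satisfy $E_{\mathcal A}a_j=0$, then*

$$\big\|E_{\mathcal A}\big(a_1(t_1)\,a_2(t_2)\cdots a_k(t_k)\big)\big\|_2\longrightarrow0\qquad\text{as }\ \min_j|t_{j+1}-t_j|\to\infty . \tag{4}$$

*Thus the copies of $\mathcal M$ at any finite number of mutually distant times become free with amalgamation over $\mathcal A$.*

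The proof occupies Sections IV–VI.

Equation (4) determines all long-time correlators. Split each factor as $(O-E_{\mathcal A}O)+E_{\mathcal A}O$. The second part does not evolve and can be absorbed into a neighbor, so induction on the length applies. For example, with $\langle\cdot\rangle=E_{\mathcal A}$,

$$\langle O_1(t)O_2O_3(t)O_4\rangle\to\langle O_1\langle O_2\rangle O_3\rangle\langle O_4\rangle+\langle O_1\rangle\langle O_2\langle O_3\rangle O_4\rangle-\langle O_1\rangle\langle O_2\rangle\langle O_3\rangle\langle O_4\rangle \tag{5}$$

in $L^2(\nu)$. Integrating against a Gibbs weight gives the value at any nonzero temperature.

The result can be put in the language of [1]. At finite $d$, order the eigenvectors of $H$ by energy and cut them into $J$ consecutive shells whose sizes differ by at most one. Let $Q$ act on the shells by independent Haar unitaries. The case $J=1$ is the isotropic sum of [1].

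**(The Shell Corollary)** *Assume (A) and (B). For self-adjoint observables $O,O'$, the following weak limits exist and agree, the inner ones being in probability:*

$$\lim_{t\to\infty}\lim_{d\to\infty}\operatorname{DOS}\big(O(t)+O'\big)=\lim_{J\to\infty}\lim_{d\to\infty}\operatorname{DOS}\big(Q^{-1}OQ+O'\big).$$

*Proof.* By (10) below, $\nu$ has no atoms. So the shell projections converge, jointly with the observables, to the spectral projections of $J$ consecutive intervals of $\nu$-mass $1/J$. These span an algebra $\mathcal A_J$, and $E_{\mathcal A_J}\to E_{\mathcal A}$ strongly on $L^2(\mathcal M)$.

Independent Haar unitaries on finitely many blocks of positive proportion are asymptotically free, over the block scalars, from any bounded deterministic family that converges jointly with the block projections [13]. Apply this conditionally on the $h_v$. As $d\to\infty$, the moments on the right are then given by the recursion above with $E_{\mathcal A_J}$ in place of $E_{\mathcal A}$. That recursion involves finitely many products and expectations of bounded elements, so it converges as $J\to\infty$. ∎

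**(The Free Convolution Corollary)** *Assume (A) and (B). If $O,O'$ are self-adjoint polynomials in the probes alone, with laws $\mu_O,\mu_{O'}$, the limit above is $\mu_O\boxplus\mu_{O'}$, whatever the terms are. On a ring of identically distributed bonds, the same holds in the further limit $N\to\infty$ for fixed polynomials in the terms on $R$ consecutive bonds.*

*Proof.* By (3), $E_{\mathcal A}=\tau$ on the algebra of the probes, so (4) is ordinary asymptotic freeness. On the ring, let $a$ involve $R$ consecutive bonds and have $\tau(a)=0$. Its $N$ translates have the same image under $E_{\mathcal A}$, and translates involving disjoint sets of bonds are orthogonal by (3). Averaging them gives $\|E_{\mathcal A}a\|_2^2\le 2R\|a\|_2^2/N$. By (4), alternating products of such elements have long-time trace $O(N^{-1/2})$. ∎

## IV. What one Gaussian term provides.

Rescale time so that $s=h_{v_0}$ has variance one. Put

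$$H=H_0+s,\qquad \mathcal N=\mathcal M_{V\setminus v_0},\qquad \mathcal B=\mathcal M_{L(v_0)} .$$

The map $E_{\mathcal B}$ plays the role of the partial trace over the sites of $s$. By the second fact of Section II, $s$ is an $\mathcal N$-valued semicircular element with covariance $E_{\mathcal B}$ [14].

Let $\partial$ be the derivation with $\partial s=1\otimes1$ and $\partial\mathcal N=0$, and write $\partial X=\sum X'\otimes X''$. Pairing the first $s$ in the non-crossing Wick formula gives

$$E_{\mathcal N}(sX)=\sum E_{\mathcal B}(X')\,E_{\mathcal N}(X''). \tag{6}$$

This holds for polynomials in $s$ with coefficients in $\mathcal N$. It extends to products containing exponentials of $H$ by power series, and to products containing resolvents by analytic continuation.

For nonreal $z$ let $\eta=|\operatorname{Im}z|$ and

$$G=(z-H)^{-1},\quad g=E_{\mathcal N}G,\quad \Sigma=E_{\mathcal B}G,\quad \rho=\eta E_{\mathcal B}(GG^*),\quad r=\rho+\eta,\quad D=z-H_0-\Sigma .$$

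Since $\operatorname{Im}D=\pm r$, the element $D$ is invertible. Let $c\in\mathcal B$, and let $\tilde G,\tilde g$ belong to a second point $\tilde z$. We have $\partial G=G\otimes G$. Applying $E_{\mathcal N}$ and (6) to $(z-H)G=1$ and to $(z-H)Gc\tilde G^*=c\tilde G^*$ gives

$$g=D^{-1},\qquad E_{\mathcal N}(Gc\tilde G^*)=g\big(c+E_{\mathcal B}(Gc\tilde G^*)\big)\tilde g^* . \tag{7}$$

Take $c=\eta$ and $\tilde z=z$, and then replace $z$ by $\bar z$. This gives

$$\rho=E_{\mathcal B}(grg^*)=E_{\mathcal B}(g^*rg). \tag{8}$$

**(The Smoothness Lemma)** *For all nonreal $z$,*

$$\rho\le1,\qquad \|\Sigma\|\le2,\qquad \|\rho^{1/2}g\rho^{1/2}\|\le1,\qquad \eta\|g\|_2^2\le\sqrt\eta . \tag{9}$$

*There is a compactly supported $\mathcal B$-valued density with $0\le\varrho\le1/\pi$ and*

$$E_{\mathcal B}f(H)=\int f(\lambda)\varrho(\lambda)\,d\lambda . \tag{10}$$

*In particular $\nu$ has the bounded density $\nu(\lambda)=\tau(\varrho(\lambda))$. For every $X\in\mathcal M$,*

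$$\int_{\mathbb R}\|E_{\mathcal B}(e^{itH}X)\|_2^2\,dt\le2\|X\|_2^2 , \tag{11}$$

*and the same bound holds with $Xe^{itH}$.*

*Proof.* By (8) and the Schwarz inequality, $\Sigma r\Sigma^*\le\rho$ and $\Sigma^*r\Sigma\le\rho$. Write $\Sigma=x\mp i\rho$ with $x=x^*$, and add these to get $xrx+\rho^2r\le\rho$. Hence $\rho\le1$ and $\|r^{1/2}xr^{-1/2}\|\le1$. The latter bounds the spectral radius of $x$, which is its norm.

The element $r^{-1/2}Dr^{-1/2}$ has imaginary part $\pm1$, so its inverse $r^{1/2}gr^{1/2}$ is a contraction. This gives the third bound. For the fourth, (8) shows that $y=\eta E_{\mathcal B}(gg^*)$ satisfies $y\le r$. So $\tau(y)^2\le\tau(ry)=\eta\tau(\rho)\le\eta$.

Equation (10) follows from $\rho\le1$ by Stieltjes inversion. Finally, Cauchy–Schwarz for $E_{\mathcal B}$ gives

$$\|E_{\mathcal B}(\eta GG^*X)\|_2^2\le\|\rho\|\,\tau(X^*\eta GG^*X).$$

The integral of the right side over $\lambda=\operatorname{Re}z$ is at most $\pi\|X\|_2^2$. On the left use $\eta GG^*=\frac12\int e^{-\eta|t|}e^{it(H-\lambda)}dt$ and Plancherel, and let $\eta\to0$. Adjoints give the other order. ∎

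Equation (11) is a smoothness estimate in the sense of Kato [15].

## V. Only the energy stays behind.

Define a seminorm on $\mathcal M$ by

$$[X]_T^2=\frac1T\int_{-T}^T\!\int_{-T}^T\big\|E_{\mathcal B}(e^{iuH}Xe^{iwH})\big\|_2^2\,du\,dw . \tag{12}$$

It measures how much of $X$ avoids the sites of $s$ during a time $T$. By (11) it is at most $2\|X\|_2$.

**(The Escape Theorem)** *Assume (A) and (B). Then*

$$\lim_{T\to\infty}\ \sup_{\|X\|\le1}\ [X-E_{\mathcal A}X]_T=0 .$$

The supremum matters, because we will apply the theorem to products that themselves depend on $T$.

We obtain this uniformity from tracial ultraproducts. Given matrix sizes $\kappa_n$ and a free ultrafilter, let $\mathbf M_S$ be the ultraproduct of the algebras $\mathcal M_S\otimes M_{\kappa_n}(\mathbb C)$ with their normalized traces, still written $\tau$. Conditional expectations act entry by entry and term by term. Write $\mathbf N$ and $\mathbf B$ for the ultraproducts built on $\mathcal N$ and $\mathcal B$, and put $\mathbf C=\mathbf M_\emptyset$.

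**(The Peeling Lemma)** *If a projection $P\in\mathbf B$ commutes with $H-Z$ for some $Z\in\mathbf C$, then $P\in\mathbf C$.*

*Proof.* Suppose that $v\in V_0$ and $P\in\mathbf M_{V\setminus v}$. Put $x=h_v-\tau(h_v)\neq0$. Since $H-Z-x\in\mathbf M_{V\setminus v}$, the commutator $[x,P]$ lies in $\mathbf M_{V\setminus v}$. It is also killed by $E_{V\setminus v}$, so it is zero. Hence $x$ commutes with $P^\circ=P-E_{L(v)}P$, and

$$\tau(x^2)\|P^\circ\|_2^2=\tau(xP^\circ xP^\circ)=0$$

by (3) and amalgamated freeness. Thus $P\in\mathbf M_{L(v)}$, which is contained in $\mathbf M_{V\setminus v'}$ for every $v'$ overlapping $v$.

Start from $v_0$. By (A) this argument reaches every term, and $\bigcap_{v\in V_0}L(v)=\emptyset$. Now use (3). ∎

The next step is a Perron–Frobenius argument for the map $c\mapsto E_{\mathcal B}(gcg^*)$. Such arguments underlie the stability theory of the matrix Dyson equation [16]. There the covariance is assumed comparable to the trace. Locality rules that out, and the Peeling Lemma takes its place.

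**(The Ladder Lemma)** *Let $\eta_n\downarrow0$. Let $Z_n\in M_{\kappa_n}(\mathbb C)$ be uniformly bounded diagonal matrices whose entries have imaginary parts $\pm\eta_n$. Put $G_n=(Z_n-H)^{-1}$ and $\rho=(\eta_nE_{\mathcal B}(G_nG_n^*))_n\in\mathbf B$. Let $\mathcal V$ be the closure of $\mathbf C\rho$ in $L^2(\mathbf B)$. Then, for every bounded sequence $c_n\in\mathcal B\otimes M_{\kappa_n}(\mathbb C)$,*

$$\sigma=\big(\eta_nE_{\mathcal B}(G_nc_nG_n^*)\big)_n\in\mathcal V .$$

*Proof.* By linearity assume $0\le c_n\le1$. Then $\sigma_n=\rho_n^{1/2}y_n\rho_n^{1/2}$ with $0\le y_n\le1$. Equations (7)–(9) hold entrywise for the diagonal matrices $g_n,\Sigma_n,\rho_n,D_n$.

*Passing to the limit.—* Put $\xi_n=g_n\rho_n^{1/2}$. By (9), $1_{(\epsilon,1]}(\rho_n)\xi_n$ has norm at most $\epsilon^{-1/2}$. By (8), it lies within $\sqrt\epsilon$ of $\xi_n$ in $L^2$. So $(\xi_n)$ defines an element $\xi\in L^2(\mathbf N)$. The terms $\eta_ng_nc_ng_n^*$, $\eta_ng_ng_n^*$ and $\eta_ng_n^*g_n$ tend to zero in $L^1$ by (9). Therefore (7) and (8) become

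$$\begin{gathered}D\xi=\rho^{1/2},\qquad E_{\mathbf B}\xi=\Sigma\rho^{1/2},\qquad E_{\mathbf B}(\xi\xi^*)=\rho,\\ E_{\mathbf B}(\xi^*\rho\xi)=\rho^2,\qquad E_{\mathbf B}(\xi y\xi^*)=\rho^{1/2}y\rho^{1/2}=\sigma .\end{gathered} \tag{13}$$

Here $D+\Sigma=Z-H_0$, where $Z=(Z_n)\in\mathbf C$ is self-adjoint.

Let $e$ be the support of $\rho$. The third relation gives $e\xi=\xi$. The fourth gives $\rho^{1/2}\xi(1-e)=0$, so also $\xi e=\xi$. We may thus replace $y$ by $eye$.

*Fixed projections.—* The formula $\rho^{1/2}\Theta(a)\rho^{1/2}=E_{\mathbf B}(\xi a\xi^*)$ defines a normal unital completely positive map $\Theta$ on $e\mathbf Be$. By (13) it fixes $y$ and preserves the faithful functional $\tau(\rho^2\,\cdot)$. The inequality $\Theta(y^2)\ge y^2$ is therefore an equality. So $y$ lies in the multiplicative domain of $\Theta$, and each spectral projection $q$ of $y$ in $e\mathbf Be$ is fixed. It suffices to show that $\sigma_q=\rho^{1/2}q\rho^{1/2}$ lies in $\mathcal V$.

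Let $P$ be the support of $\sigma_q$. It is the left support of $\rho^{1/2}q$, so $\tau(P)=\tau(q)$. Since $E_{\mathbf B}(\xi q\xi^*)=\sigma_q$, the left support of $\xi q$ is at most $P$. Since $D\xi q=\rho^{1/2}q$, its right support is $q$. Left and right supports have equal trace, so the left support of $\xi q$ is exactly $P$.

The first two relations of (13), multiplied on the right by $q$, now give $(1-P)DP=0$ and $(1-P)\Sigma P=0$. Hence $P$ commutes with the self-adjoint element $Z-H_0$. It also commutes with $s$, because $P\in\mathbf B$. By the Peeling Lemma, $P\in\mathbf C$.

*Conclusion.—* The same argument for $e-q$ shows that the support $P'$ of $\rho-\sigma_q$ lies in $\mathbf C$. We have $P\vee P'=e$ and $\tau(P)+\tau(P')=\tau(e)$, so $P\wedge P'=0$.

Let $\sigma^\perp$ be the component of $\sigma_q$ orthogonal to $\mathcal V$. The corresponding component of $\rho-\sigma_q$ is $-\sigma^\perp$. Projection onto $\mathcal V$ commutes with left multiplication by $\mathbf C$, so $P\sigma^\perp=\sigma^\perp=P'\sigma^\perp$. Therefore $\sigma^\perp=0$. ∎

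*Proof of the Escape Theorem.* Suppose that $T=T_n\to\infty$ and that $X=X_n$ satisfy $\|X\|\le1$, $E_{\mathcal A}X=0$ and $[X]_T\ge\delta>0$. Constants $C$ below do not depend on $n$.

*A matrix built from $X$.—* Fix a smooth, real, even function $\theta$ supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,1]$. Put $\eta=1/T$ and, for $j,l\in\mathbb Z$,

$$\chi_j=\eta\int\theta(\eta u)\,e^{iu(H-j\eta)}\,du,\qquad b_{jl}=T\,E_{\mathcal B}(\chi_jX\chi_l).$$

Each $\chi_j$ is a fixed real Schwartz function of $TH-j$, so $\sum_j|\chi_j|\le C$. Parseval's identity on $[-\pi T,\pi T]^2$ gives

$$\eta\sum_{j,l}\|b_{jl}\|_2^2\ge4\pi^2[X]_T^2 .$$

Keep only the indices with $|j\eta|\le\|H\|+1$. By rapid decay this changes the left side by $o(1)$. There remain $\kappa_n\asymp T$ indices, so the matrix $b=(b_{jl})$ has $\|b\|_2$ bounded away from zero.

The map $X\mapsto b$ is completely positive, so $\|b\|$ is at most the norm of the matrix $(TE_{\mathcal B}(\chi_j\chi_l))$. That norm is bounded by (10) and the Schur test. Also $\tau(b_{jl})=0$, because $E_{\mathcal A}X=0$. Thus $b$ defines a nonzero element of $\mathbf B$ with $E_{\mathbf C}b=0$.

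*Comparison with the ladder.—* Let $Z_n=\operatorname{diag}(j\eta+i\eta)$ and

$$\Pi=\eta G_nG_n^*=\tfrac i2(G_n-G_n^*),\qquad \mathcal P c=\eta E_{\mathcal B}(\Pi c\,\Pi).$$

Then $|\chi_j|\le C\eta\,\Pi_{jj}$. For any $\mathcal B$-valued matrix $c$ we have $\tau(c^*b)=(T/\kappa_n)\sum\tau(c_{jl}^*\chi_jX\chi_l)$. Cauchy–Schwarz and $\sum|\chi_j|\le C$ give

$$|\tau(c^*b)|^2\le C\sum_{j,l}\tau\big(c_{jl}^*|\chi_j|\,c_{jl}\,|\chi_l|\big)\le C\,\tau(c^*\mathcal Pc). \tag{14}$$

Since $\eta\Pi\le1$ and $E_{\mathcal B}\Pi\le1$, the operator $\mathcal P$ is a positive contraction on $L^2$.

Apply the Ladder Lemma to $Z_n\oplus Z_n^*$, placing $c_n$ in each of the four blocks in turn. It shows that $(\mathcal Pc_n)_n\in\mathcal V$ for every bounded sequence $c_n$, where $\rho$ and $\mathcal V$ are those of $Z_n$. So in the ultraproduct (14) gives

$$|\tau(c^*b)|^2\le C\,\|\operatorname{proj}_{\mathcal V}c\|_2\,\|c\|_2$$

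for $c\in\mathbf B$, and by continuity for $c\in L^2(\mathbf B)$. Hence $b\in\mathcal V$.

*The contradiction.—* The element $\bar\rho=E_{\mathbf C}\rho$ commutes with $\rho$, since both are diagonal and $\bar\rho$ has scalar entries. So the identity $a\bar\rho=E_{\mathbf C}(a)\rho$ holds for $a\in\mathbf C\rho$, and hence on $\mathcal V$. It gives $b\bar\rho=0$. But the right support of every element of $\mathcal V$ lies under the support of $\rho$, and so under that of $\bar\rho$. Thus $b=0$, a contradiction. ∎

## VI. From escape to all moments.

We now insert $s$ at a uniformly chosen instant of a long stretch of evolution and integrate by parts. Contractions within that stretch reproduce the correlator, multiplied by a nonzero rate. Contractions with other stretches cut the correlator into shorter pieces. The mechanism is related to Voiculescu's liberation process [17], but here the Hamiltonian supplies its own noise.

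Say that $F$ has *type $T$* if $\sup_{\mathbb R}|F|\le1$ and $F(\lambda)=\int e^{i\ell\lambda}d\phi(\ell)$ for a finite complex measure $\phi$ on $[-T,T]$.

**(The Loop Lemma)** *Let $\gamma(\lambda)=-2\pi i\,\tau(\varrho(\lambda)^2)/\tau(\varrho(\lambda))$, which is bounded and nonzero $\nu$-almost everywhere. Fix $K\ge1$ and contractions $c_1,\dots,c_k\in\mathcal M$. For $F_1,\dots,F_{k-1}$ of type $KT$, write*

$$W=c_1F_1(H)c_2\cdots F_{k-1}(H)c_k=Y_j\,F_j(H)\,Y_j' .$$

*Then, as $T\to\infty$, uniformly in the $F_j$,*

$$\big|\tau\big(\gamma(H)\,We^{\pm iTH}\big)\big|\le\sqrt{2K}\sum_{j=1}^{k-1}\min\big([Y_j]_{KT},[Y_j']_{KT}\big)+o(1). \tag{15}$$

*Proof.* Replacing $H$ by $-H$ exchanges the two signs, so we take the plus sign.

*One contraction.—* We have $\partial e^{i\ell H}=i\int_0^\ell e^{iwH}\otimes e^{i(\ell-w)H}dw$. In the trace of (6), the factor $F(H)$ of a product $YF(H)Y'$ therefore contributes

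$$\Phi_F(Y,Y')=i\int d\phi(\ell)\int_0^\ell\tau\big(\alpha(w)\beta(\ell-w)\big)\,dw,$$

where $\alpha(w)=E_{\mathcal B}(Ye^{iwH})$ and $\beta(w)=E_{\mathcal B}(e^{iwH}Y')$.

Let $\alpha_\pm,\beta_\pm$ be their restrictions to $\pm[0,KT]$. For $|\ell|\le KT$ the inner integral equals $\tau(\alpha_+*\beta_+-\alpha_-*\beta_-)(\ell)$. Since $|F|\le1$, Plancherel and (11) give

$$|\Phi_F(Y,Y')|\le\|\alpha\|_{L^2[-KT,KT]}\,\|\beta\|_{L^2[-KT,KT]}\le2\|Y\|_2\|Y'\|_2 . \tag{16}$$

*The loop equation.—* Let $m(w)=E_{\mathcal B}e^{iwH}$, which is square integrable by (11). The dual form of (11) reads $\|\int b(w)e^{-iwH}dw\|_2^2\le2\int\|b(w)\|_2^2\,dw$ for $\mathcal B$-valued $b$, and likewise in the other order. Hence

$$\Gamma=s-i\int_0^\infty m(w)e^{-iwH}dw-i\int_0^\infty e^{-iwH}m(w)\,dw$$

converges in $L^2(\mathcal M)$. By the mean ergodic theorem, $\frac1T\int_0^Te^{-iuH}\Gamma e^{iuH}du$ converges in $L^2$ to some $\bar\Gamma$. We claim that

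$$\tau(\bar\Gamma\,We^{iTH})=\sum_j\frac1T\int_0^T\Phi_{F_j}\big(e^{iuH}Y_j,\;Y_j'e^{i(T-u)H}\big)\,du+o(1). \tag{17}$$

First let the $c_j$ be polynomials. Take the trace of (6) for $X=e^{iuH}We^{i(T-u)H}$ and average over $u\in[0,T]$. There are three kinds of contribution.

1. The left side, minus the contractions with the two outer exponentials, is $\tau(\Gamma_uX)$. Here $\Gamma_u$ is $\Gamma$ with its two integrals cut off at $u$ and $T-u$. Since $\frac1T\int_0^T\|\Gamma_u-\Gamma\|_2\,du\to0$, the average is $\tau(\bar\Gamma We^{iTH})+o(1)$.
2. The contractions with the $F_j(H)$ give the sum in (17).
3. The contractions inside the $c_j$ give finitely many terms $\tau\big(E_{\mathcal B}(e^{iuH}Y)E_{\mathcal B}(Y'e^{i(T-u)H})\big)$, with $Y,Y'$ bounded and independent of $u$. By (11) their average is $O(1/T)$.

For general $c_j$, Kaplansky's density theorem gives polynomial contractions within $\epsilon$ of them in $L^2$. By (16), substituting these changes both sides of (17) by $O(\epsilon)$, uniformly in $T$ and the $F_j$. This proves (17).

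In (16), bound one factor by (11), and apply Cauchy–Schwarz in $u$ to the other. The $j$th term of (17) is then at most $\sqrt{2K}\min([Y_j]_{KT},[Y'_j]_{KT})$ in modulus.

*The rate.—* It remains to identify $\bar\Gamma$. Take $W=c\,e^{-iTH}\cdot1$ in (17), so that the left side is $\tau(\bar\Gamma c)$. If $E_{\mathcal A}c=0$, the right side tends to zero by the Escape Theorem. So $\bar\Gamma\in L^2(\mathcal A)$. If $c=f(H)$, the right side tends to

$$-i\int_{\mathbb R}\tau\big(E_{\mathcal B}(f(H)e^{itH})\,m(-t)\big)\,dt=-2\pi i\int f(\lambda)\,\tau(\varrho(\lambda)^2)\,d\lambda$$

by (10) and Plancherel. Hence $\bar\Gamma=\gamma(H)$. ∎

The Loop Lemma bounds traces by seminorms. The next lemma goes in the other direction.

**(The Testing Lemma)** *Let $X_n\in\mathcal M$ be bounded and $T_n\to\infty$. Suppose that, for every $K$, $\tau(X_nF(H))\to0$ uniformly over $F$ of type $KT_n$. Then $[X_n]_{KT_n}\to0$ for every $K$.*

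*Proof.* We drop the index $n$. By the Escape Theorem it suffices to treat $E_{\mathcal A}X=\psi(H)$. Put $\varphi(w)=\tau(Xe^{iwH})=\int\psi\nu\,e^{iw\lambda}d\lambda$. The function

$$F(\lambda)=\frac1{2\pi}\int\Big(1-\frac{|w|}{KT}\Big)_+\overline{\varphi(w)}\,e^{iw\lambda}\,dw$$

is a Fejér mean of the bounded function $\bar\psi\nu$. So it has type $KT$, up to a fixed factor. Testing against it shows that $\int_{|w|\le KT}|\varphi|^2\to0$ for every $K$. Next, by (10),

$$[\psi(H)]_{KT}^2\le2\int_{|w|\le2KT}\Big\|\int\psi(\lambda)\varrho(\lambda)e^{iw\lambda}d\lambda\Big\|_2^2\,dw .$$

If $\varrho$ is replaced by a finite sum $\nu(\lambda)\sum_jb_je^{iw_j\lambda}$ with $b_j\in\mathcal B$, the right side tends to zero by what we just showed. Such sums approximate $\varrho$ in $L^2(d\lambda;L^2(\mathcal B))$, because $\varrho$ vanishes where $\nu$ does. Since $\psi$ is bounded, Plancherel makes the approximation error uniform in $n$. ∎

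*Proof of the Isotropy Theorem.* A *word* is a sequence of products

$$X=a_1e^{i\ell_1H}a_2\cdots e^{i\ell_{k-1}H}a_k ,$$

in which the letters $a_j$ are fixed and satisfy $E_{\mathcal A}a_j=0$, while the gaps $\ell_j=\ell_j(n)$ tend to infinity in modulus. With $\ell_j=t_{j+1}-t_j$, the product in (4) is $e^{it_1H}Xe^{-it_kH}$. So we must show that $\|E_{\mathcal A}X\|_2\to0$.

By passing to subsequences, it suffices to treat words for which all ratios $|\ell_j/\ell_l|$ converge in $[0,\infty]$. Two gaps have the same *scale* if this limit is finite and nonzero. We induct on the number of scales, for words of all lengths at once. With no scales, $k=1$ and there is nothing to prove.

Fix a finite set of scales, and let $T=T_n>0$ represent the largest. We first claim that every word whose gaps have these scales satisfies, for every $K$,

$$\sup_{F\text{ of type }KT}|\tau(XF(H))|\to0\qquad\text{and}\qquad[X]_{KT}\to0 . \tag{18}$$

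The second assertion follows from the first by the Testing Lemma. We prove the first by induction on the length of $X$.

If $X$ has no gap of the largest scale, then $\|E_{\mathcal A}X\|_2\to0$ by the induction on scales, which is enough.

Otherwise write $X=X'e^{i\ell H}X''$ with $|\ell|\asymp T$. Then

$$\tau(XF(H))=\tau\big(X''F(H)X'\,e^{i\ell H}\big).$$

Fix $\epsilon>0$ and put $f=\gamma^{-1}1_{|\gamma|>\epsilon}$. After normalizing the letters, apply the Loop Lemma to $W=f(H)X''F(H)X'$, with $|\ell|$ in place of $T$. Multiplying the first letter by $f(H)$ keeps it centered.

For a cut at a gap of $X''$, or at $F$, the left piece $Y_j$ is a word shorter than $X$. For a cut at a gap of $X'$, the right piece $Y_j'$ is a word shorter than $X$. By (18) for shorter words, every term in (15) tends to zero. Hence

$$\tau\big(1_{|\gamma|>\epsilon}(H)\,X''F(H)X'\,e^{i\ell H}\big)\to0$$

uniformly in $F$. Removing the projection costs at most a constant times $\nu(\{|\gamma|\le\epsilon\})$, which vanishes as $\epsilon\to0$. This proves (18).

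Finally, $E_{\mathcal A}X$ is unchanged if $X$ is averaged over time. Therefore

$$\|E_{\mathcal A}X\|_2^2\le\Big\|\frac1T\int_0^Te^{iuH}Xe^{-iuH}du\Big\|_2^2=\int_{-1}^1(1-|x|)\,\tau\big(X^*e^{ixTH}X\,e^{-ixTH}\big)\,dx .$$

For each $x\ne0$, the product $X^*e^{ixTH}X$ is a word of length $2k$ with the same scales. So the integrand tends to zero by (18), with $F(\lambda)=e^{-ixT\lambda}$. Dominated convergence completes the induction on scales. ∎

## VII. Outlook.

Under (A) and (B), and at infinite local dimension, the isotropy that [1] attributes to shared sites is exactly the long-time effect of the dynamics. Energy is the only obstruction to it. The geometry of the system enters only through the Peeling Lemma, so the result covers finite lattices of any dimension and interactions of any range.

Three questions remain open.

1. The proof gives no rate. It therefore does not reach infinite lattices, or prescribed times that grow with $d$.
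2. For the same reason, it says nothing about a given small $d$.
3. We use the Gaussian term throughout, but do not know how far it is needed. For two overlapping Bernoulli terms, which violate (B), formula (5) gives $\tau(h(t)h\,h(t)h)\to2\cdot\frac14-\frac38=\frac18$. This agrees with the exact solution in [9].
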